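# How many negative eigenvalues does a PMI matrix need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalife et al. (2021) observed that the pointwise mutual information (PMI) matrix of a corpus has negative eigenvalues orthogonally to the vector of ones, so that it is not a shifted Gram matrix in any dimension. We ask how many such eigenvalues a model must keep in order to reproduce a co-occurrence distribution on $n$ words. First, we show that $s$ of them always suffice for total variation error $1/(s+1)$, whatever the vocabulary size. Second, we prove that this constant is asymptotically optimal for every $s$. Third, we show that the worst-case error in relative entropy is $\min\{1,n/(s+1)^{3/2}\}$ up to logarithmic factors, for $s$ up to a constant fraction of $n$. A bounded number of negative directions therefore suffices in total variation, whereas in log-likelihood the transition occurs near $n^{2/3}$.

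**Keywords:** word embeddings, pointwise mutual information, matrix inertia, indefinite scalar products, Turán's theorem

## 1. Introduction

### Context and Motivations

The latent discourse model of Arora et al. (2016) predicts that the PMI of two words is close to the scalar product of their vectors, up to scaling and a shift. Khalife et al. (2021, Section 4) isolated a consequence that does not depend on the dimension: the PMI matrix should be positive semidefinite on the hyperplane $\mathbf 1^\perp$. Their Figure 12 displays many negative eigenvalues on this hyperplane, and they suggest trying other geometries, such as hyperbolic geometry.

The simplest change of geometry is to reverse the sign of $s$ coordinates in the scalar product. An exact fit then requires one such coordinate per negative eigenvalue. A generative model, however, is judged by the distribution it produces. This leads to our question: *how large must $s$ be for every co-occurrence distribution to be well approximated, if the number of ordinary coordinates is unlimited?*

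### Previous Work

Levy and Goldberg (2014) related skip-gram to a factorization of shifted PMI, and Li et al. (2015) computed embeddings by positive semidefinite approximation. Assylbekov and Takhanov (2019) argued, under random matrix assumptions, that about half of the PMI eigenvalues are negative.

Okuno et al. (2019) proved that scalar products with bias terms approximate conditionally positive definite similarities, which corresponds to $s=0$. Their indefinite extension, developed by Kim et al. (2019), approximates general similarities when the numbers of positive and negative coordinates both grow. Deng et al. (2024) and Muravya et al. (2026) study indefinite representations of small total dimension, for stress and for relative error respectively. To our knowledge, the effect of limiting only the negative coordinates has not been determined for the distances between distributions considered here.

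We now fix the setting. A *law* is a symmetric nonnegative $n\times n$ matrix $P$ whose entries sum to one, with $n\ge2$. Its marginal is $p=P\mathbf 1$. For a law $Q$ with positive entries and marginal $q$, let
$$\mathsf{PMI}_Q(i,j)=\log\frac{Q_{ij}}{q_iq_j}.$$
The *index* of $Q$ is the number of negative eigenvalues of this quadratic form restricted to $\mathbf 1^\perp$. Let $\mathcal Q_s$ be the set of positive laws of index at most $s$. We study
$$\mathcal E_{\rm TV}(n,s)=\sup_P\inf_{Q\in\mathcal Q_s}\mathrm{TV}(P,Q),\qquad
\mathcal E_{\rm KL}(n,s)=\sup_P\inf_{Q\in\mathcal Q_s}\mathrm{KL}(P\|Q),$$
where $\mathrm{TV}(P,Q)=1-\sum\min(P_{ij},Q_{ij})$ and $\mathrm{KL}(P\|Q)=\sum P_{ij}\log(P_{ij}/Q_{ij})$.

Logarithms of matrices are entrywise, and $J=\mathbf 1\mathbf 1^\top$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

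### Contributions

First, we show that negative eigenvalues can be removed by making a small set of word pairs less likely (Section 2). This differs from the least squares solution, which sets the unwanted eigenvalues to zero and needs $s$ proportional to $n$ when the negative spectrum is flat.

Second, we prove that for every fixed $s$ (Theorem 8),
$$\lim_{n\to\infty}\mathcal E_{\rm TV}(n,s)=\frac1{s+1}.$$
The difficulty is that neither the dimension nor the norms of the word vectors are bounded.

Finally, we determine $\mathcal E_{\rm KL}(n,s)$ up to logarithmic factors (Theorem 10). For laws with bounded PMI and $(n^2\log n)^{1/3}\le s\le cn$, the worst-case error has order exactly $n/s^{3/2}$.

## 2. Result on the Removal of Negative Eigenvalues

### 2.1 Preliminaries

We use throughout that $\mathsf{PMI}_Q$ and $\log Q$ define the same quadratic form on $\mathbf 1^\perp$. The first lemma is standard and gives the geometric meaning of the index.

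**Lemma 1** *A positive law $Q$ belongs to $\mathcal Q_s$ if and only if there are Euclidean vectors $v_i$, vectors $u_i\in\mathbb R^s$ and scalars $a_i$ such that*
$$\mathsf{PMI}_Q(i,j)=\langle v_i,v_j\rangle-\langle u_i,u_j\rangle+a_i+a_j. \tag{1}$$
*The laws for which $a_i+a_j$ can be replaced by a constant $\beta$ are dense in $\mathcal Q_s$.*

**Proof** Let $M=\mathsf{PMI}_Q$ and $\Pi=I-J/n$. The entries of $M-\Pi M\Pi$ have the form $a_i+a_j$, so diagonalizing $\Pi M\Pi$ gives (1). Conversely, (1) makes $M$ nonnegative on a subspace of codimension at most $s$ in $\mathbf 1^\perp$.

For the last assertion, multiply the diagonal of $Q$ by $e^t$ and normalize. For small $t>0$, the form on $\mathbf 1^\perp$ becomes nondegenerate and the index does not increase. By a Schur complement, the new PMI matrix minus $\beta J$ has at most $s$ negative eigenvalues when $-\beta$ is large. ■

All our results therefore apply to a constant shift as well. The next lemma is a weighted version of a classical fact: a disjoint union of $r$ cliques has at most $r$ adjacency eigenvalues other than $-1$.

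**Lemma 2** *Let $P'$ be a positive law and let $t_1,\dots,t_n\ge0$. Suppose that $\log P'+\operatorname{diag}(t)$ has at most $k$ negative eigenvalues on $\mathbf 1^\perp$. Color the words with $r$ colors. Put $B_{ij}=(t_i+t_j)/2$ if $i\ne j$ have the same color, and $B_{ij}=0$ otherwise. Then the law $Q_{ij}\propto P'_{ij}e^{-B_{ij}}$ satisfies*
$$Q\in\mathcal Q_{k+r-1},\qquad Q_{ij}\ge P'_{ij}e^{-B_{ij}}.$$
*Given any law $P$, the coloring can be chosen so that $\sum P_{ij}B_{ij}\le\frac1r\sum p_it_i$.*

**Proof** Let $Y$ be the space of vectors that sum to zero on each color class. It has codimension at most $r-1$ in $\mathbf 1^\perp$. For $y\in Y$, the sum of $y_iy_j(t_i+t_j)/2$ over all pairs of the same color, including $i=j$, vanishes. Hence $y^\top By=-\sum t_iy_i^2$, and
$$y^\top(\log Q)y=y^\top(\log P'+\operatorname{diag}(t))y.$$
A subspace of $\mathbf 1^\perp$ of dimension $k+r$ meets $Y$ in dimension at least $k+1$, so $\log Q$ cannot be negative definite on it.

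The entrywise bound holds because the normalizing constant is at most one. The last inequality holds on average over a uniformly random coloring. ■

### 2.2 Main Inequalities

**Proposition 3** *Let $P$ be a law, $s\ge0$ and $\xi=n/(s+1)^{3/2}$. With infima over $Q\in\mathcal Q_s$:*

1. *$\inf\mathrm{TV}(P,Q)\le1/(s+1)$.*
2. *$\inf\mathrm{KL}(P\|Q)\le\min\{C\xi\log(e+1/\xi),\ \log n\}$.*
3. *If $P$ is positive and $|\mathsf{PMI}_P|\le L$ entrywise, then $\inf\mathrm{KL}(P\|Q)\le6L\xi$.*

**Proof** For the first assertion, apply Lemma 2 with $P'=(1-\epsilon)P+\epsilon J/n^2$, $t_i=1+\|\log P'\|$, $k=0$ and $r=s+1$. The pairs with $B_{ij}>0$ have $P$-mass at most $1/r$, and $Q_{ij}\ge(1-\epsilon)P_{ij}$ on all other pairs. Let $\epsilon\to0$.

For the second, set $\epsilon=\min(\xi,1/2)$ and
$$\pi_i=\tfrac12(p_i+1/n),\qquad P'=(1-\epsilon)P+\epsilon\pi\pi^\top,\qquad M_{ij}=\log\frac{P'_{ij}}{\pi_i\pi_j}.$$
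We have $M_{ij}\ge\log\epsilon$ and $\sum\pi_i\pi_je^{M_{ij}}=1$. Since $z^2\le e^z$ for $z\ge0$,
$$\sum\pi_i\pi_jM_{ij}^2\le L^2,\qquad L:=(1+\log^2\epsilon)^{1/2}.$$
Take $k=\lfloor s/2\rfloor$, $r=s-k+1$ and $\tau=L/\sqrt{k+1}$. The matrix $(\sqrt{\pi_i\pi_j}M_{ij})$ has at most $k$ eigenvalues below $-\tau$. By congruence, Lemma 2 applies with $t_i=\tau/\pi_i$. As $p_i\le2\pi_i$ and $r,k+1\ge(s+1)/2$, it gives
$$\mathrm{KL}(P\|Q)\le-\log(1-\epsilon)+\frac{2n\tau}{r}\le2\epsilon+6L\xi.$$
For the bound $\log n$, take $Q=qq^\top$ with $q\to p$. The divergence tends to the mutual information of $P$, which is at most $\log n$.

The third assertion is the same computation with $\pi=p$ and $P'=P$. ■

**Remark on Proposition 3:** Let $P$ be positive, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathsf{PMI}_P$ on $\mathbf 1^\perp$. If $k\le s$ and $\mu_{k+1}<0$, the choice $t_i=|\mu_{k+1}|$ gives
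$$\inf_{Q\in\mathcal Q_s}\mathrm{KL}(P\|Q)\le\frac{|\mu_{k+1}|}{s-k+1}.$$
This bound can be read directly from a plot of the spectrum.

## 3. Relation between index and total variation

In this section we show that no construction improves on coloring in the worst case. The search for large bounded blocks follows ideas of Gyárfás et al. (2002) and Holmsen (2020) on graphs without an induced $K_{2,\dots,2}$. The combination of regularity with Turán's theorem is familiar from the enumeration of hereditary graph classes (Bollobás and Thomason, 1997).

### 3.1 Preliminaries

In Lemmata 4 to 6, $r\ge1$ and $A$ is a symmetric matrix with all entries at least $1$ and at most $r$ positive eigenvalues. For $K\ge1$, write $K^+=4r^2K^2$. A set $S$ is *$K$-bounded* if $A_{ij}\le K$ for all $i,j\in S$, including $i=j$.

**Lemma 4** *There are no groups of indices $\{x_0\},\{x_1,x_1'\},\dots,\{x_r,x_r'\}$, repetitions allowed, such that $A_{x_lx_l'}>K^+$ for all $l\ge1$ while all entries between different groups are at most $K$.*

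**Proof** Suppose there are. Let $\lambda=1/(2rK)$, $y_0=e_{x_0}$ and $y_l=\lambda(e_{x_l}+e_{x_l'})/2$. The matrix $(y_l^\top Ay_m)_{0\le l,m\le r}$ has diagonal entries greater than $1/2$ and off-diagonal entries in $[0,1/(2r)]$. It is strictly diagonally dominant, hence positive definite. So $A$ has at least $r+1$ positive eigenvalues, a contradiction. ■

**Lemma 5** *Let $S$ be nonempty. If at most $|S|^2/(32r)$ ordered pairs of $S$ satisfy $A_{ij}>K$, then $S$ has a $K^+$-bounded subset of size at least $|S|/2$.*

**Proof** Say that $j$ is far from $i$ if $A_{ij}>K$. Delete the elements that are far from more than $|S|/(8r)$ elements of $S$. There are at most $|S|/4$ of them.

While the remaining set contains $x,x'$ with $A_{xx'}>K^+$, record this pair and delete everything far from $x$ or from $x'$. Each round deletes at most $|S|/(4r)$ elements, so at least $|S|/2$ remain after any number of rounds up to $r$. If $r$ rounds were completed, the recorded pairs and any remaining element would contradict Lemma 4. The process therefore stops earlier. ■

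For a graph $H$, let $d_H(U,U')$ be its edge density between disjoint sets $U,U'$. A pair $(V,V')$ is *$\varepsilon$-regular* if $|d_H(U,U')-d_H(V,V')|\le\varepsilon$ for all subsets with $|U|\ge\varepsilon|V|$ and $|U'|\ge\varepsilon|V'|$. The definition immediately gives the following property.

**(R)** If such a pair has density at least $2d$, with $d\ge\varepsilon$, and $U'\subset V'$ has size at least $\varepsilon|V'|$, then all but $\varepsilon|V|$ vertices of $V$ have at least $d|U'|$ neighbors in $U'$.

**Lemma 6** *Let $0<d\le1/2$ and $\varepsilon=d^{4r}/(100r^2)$. Put $K_1=K^+$, $K_2=K_1^+$ and $K_3=K_2^+$. Let $H$ be a graph on whose edges $A_{ij}\le K$. Let $V_0,\dots,V_r$ be disjoint sets of size $h$, pairwise $\varepsilon$-regular in $H$ with densities at least $2d$. Then, for some $a\ne b$, there are $S\subset V_a$ and $S'\subset V_b$ of sizes at least $\varepsilon h$ such that $S\cup S'$ is $K_3$-bounded.*

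**Proof** We first show that at least two classes contain a $K_2$-bounded set of size at least $d^{2r}h/2$. Otherwise we may assume that none of $V_1,\dots,V_r$ does. By Lemma 5, every subset of one of these classes with size at least $d^{2r}h$ then contains more than $d^{4r}h^2/(32r)$ ordered pairs with $A_{ij}>K_1$.

Start with $U_a=V_a$ and perform rounds $l=1,\dots,r$. At the start of round $l$, the sets $U_0,U_l,\dots,U_r$ will have size at least $d^{2(l-1)}h$. Fix $a\in\{0,l+1,\dots,r\}$. By (R) applied twice, all but $2\varepsilon h^2$ ordered pairs of $V_l$ have at least $d^2|U_a|$ common neighbors in $U_a$.

Since $2r\varepsilon<d^{4r}/(32r)$, some pair $x_l,x_l'\in U_l$ with $A_{x_lx_l'}>K_1$ has this property for all these $a$. Replace each such $U_a$ by the common neighborhood of the pair in $U_a$. After $r$ rounds, these pairs and any $x_0\in U_0$ contradict Lemma 4.

We thus have $K_2$-bounded sets $U\subset V_a$ and $U'\subset V_b$, with $a\ne b$, of sizes at least $d^{2r}h/2$. We shrink them at most $r$ times, keeping a fraction at least $d$ each time. Their sizes stay at least $d^{3r}h/2\ge2\varepsilon h$.

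Let $S$ consist of the vertices of $U$ with at least $d|U'|$ neighbors in $U'$, and define $S'\subset U'$ symmetrically. By (R), both have size at least $\varepsilon h$. If $S\cup S'$ is $K_3$-bounded, we are done.

Otherwise some $x\in S$ and $x'\in S'$ satisfy $A_{xx'}>K_3$. Record this pair, keep only the neighbors of $x'$ in $U$ and the neighbors of $x$ in $U'$, and repeat. Every remaining vertex $z$ satisfies $A_{xz},A_{x'z}\le K_2$. By Lemma 4 with parameter $K_2$, this cannot happen $r$ times. ■

**Lemma 7** *Fix $0<\theta<1$. For all large $n$, there is a symmetric set $G\subset[n]^2$ containing the diagonal such that*
$$\big||G\cap Z|-\theta|Z|\big|\le n^{1.9}$$
*whenever $Z$ is the set of positions of the positive entries of a real $n\times n$ matrix of rank at most $\sqrt n+1$. In particular, this holds for every rectangle $Z=U\times U'$.*

**Proof** See Appendix A. ■

### 3.2 Main Theorem

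**Theorem 8** *For all $n$ and $s\ge0$, we have $\mathcal E_{\rm TV}(n,s)\le1/(s+1)$. For every fixed $s$,*
$$\lim_{n\to\infty}\mathcal E_{\rm TV}(n,s)=\frac1{s+1}.$$

**Proof** The upper bound is in Proposition 3. For the lower bound, let $r=s+1$, fix $0<\eta<1/(10r)$ and put $\theta=\eta^3$. Let $P$ be uniform on the set $G$ of Lemma 7. Suppose that some $Q\in\mathcal Q_s$ satisfies $\mathrm{TV}(P,Q)\le1/r-10\eta$. We reach a contradiction for large $n$ in three steps:

- Find $r+1$ classes of words between which $Q$ detects the edges of $G$.
- Find a large block on which $\log Q$ is close to a matrix of low rank.
- Compare with Lemma 7.

Edges are counted as ordered pairs. All asymptotic estimates depend only on $r$ and $\eta$, and not on $Q$.

*Step 1.* Put $\tau=\eta/(\theta n^2)\ge n^{-2}$, and define two graphs without loops:
$$H=\{(i,j)\in G:\ i\ne j,\ Q_{ij}\ge\tau\},\qquad F=\{(i,j):\ i\ne j,\ Q_{ij}\ge\tau/2\}.$$
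We have $|G|=(\theta+o(1))n^2$ and $\sum\min(P_{ij},Q_{ij})\le(|H|+n)/|G|+\tau|G|$. Therefore
$$|H|\ge(1-1/r+9\eta-o(1))\,\theta n^2,\qquad |F|\le2/\tau=2\eta^2n^2. \tag{2}$$

Let $d=\eta\theta$ and take $\varepsilon$ as in Lemma 6. We apply Szemerédi's regularity lemma to both graphs (Komlós and Simonovits, 1996). It gives an exceptional set of size at most $\varepsilon n$ and $k$ classes of equal size, with $1/\varepsilon\le k\le k_0(\varepsilon)$. All but $\varepsilon k^2$ ordered pairs of distinct classes are $\varepsilon$-regular in both $H$ and $F$.

Call a pair of classes *useful* if it is regular in both graphs and
$$d_H\ge2\eta\theta,\qquad d_F\le\eta. \tag{3}$$
The edges of $H$ outside useful pairs are of three kinds.

- Those meeting the exceptional set, inside a class, or in an irregular pair number at most $4\varepsilon n^2\le\eta\theta n^2$.
- Those in pairs with $d_H<2\eta\theta$ number at most $2\eta\theta n^2$.
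- The pairs with $d_F>\eta$ cover at most $2\eta n^2$ positions by (2). By Lemma 7, they contain at most $(2\eta\theta+o(1))n^2$ edges of $H$.

Useful pairs thus contain at least $(1-1/r+4\eta-o(1))\theta n^2$ edges of $H$. Each contains at most $\theta n^2/k^2+o(n^2)$, so there are more than $(1-1/r)k^2$ useful ordered pairs. By Turán's theorem, some $r+1$ classes are pairwise useful.

*Step 2.* Define
$$A=J-\frac{\log Q}{\log n}.$$
Its entries are at least $1$, and they are at most $3$ on $H$. It has at most $s$ positive eigenvalues on $\mathbf 1^\perp$, hence at most $r$ in total. Lemma 6 with $K=3$ gives sets $S,S'$ in the two classes of a useful pair. Each fills at least a fraction $\varepsilon$ of its class, and $S\cup S'$ is $K_3$-bounded.

Let $A'$ be the principal submatrix on $S\cup S'$, extended by zeros. It has nonnegative trace and at most $r$ positive eigenvalues, each at most $K_3n$. Hence $\|A'\|_*\le2rK_3n$. Keeping its $\lfloor\sqrt n\rfloor$ eigenvalues of largest modulus gives a matrix $A''$ with
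$$\|A'-A''\|_F^2\le\frac{\|A'\|_*^2}{\lfloor\sqrt n\rfloor}=O(n^{3/2}).$$
Put $\mu=\log2/(2\log n)$. Then $|A'_{ij}-A''_{ij}|<\mu$ outside $O(n^{3/2}\log^2n)=o(n^2)$ exceptional positions.

*Step 3.* Let $\alpha=1-\log\tau/\log n$ and
$$Z=\{(i,j)\in S\times S':\ A''_{ij}<\alpha+\mu\}.$$
This is the set of positive entries of $(\alpha+\mu)J-A''$ restricted to $S\times S'$, a matrix of rank at most $\sqrt n+1$.

We have $A_{ij}\le\alpha$ on $H$, while $A_{ij}<\alpha+2\mu$ implies $Q_{ij}>\tau/2$. Apart from the exceptional positions, therefore, $H\cap(S\times S')\subset Z\subset F$. Lemma 7 gives
$$|H\cap(S\times S')|\le|G\cap Z|+o(n^2)\le\theta\,|F\cap(S\times S')|+o(n^2).$$
Divide by $|S||S'|$, which is at least a constant times $n^2$. Regularity and (3) yield
$$2\eta\theta-\varepsilon\le\theta(\eta+\varepsilon)+o(1).$$
This is impossible for large $n$, since $2\varepsilon<\eta\theta$. Letting $\eta\to0$ proves the theorem. ■

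## 4. Relation between index and relative entropy

Relative entropy charges a model for making observed pairs very unlikely, so the numbers $t_i$ of Lemma 2 now have a cost. We show that a cost of this order cannot be avoided.

### 4.1 Preliminaries

**Lemma 9** *There is an absolute constant $C_1$ with the following property. Let $n$ be large and $(n^2\log n)^{1/3}\le m\le cn$. An $n\times m$ matrix $X$ of independent uniform signs satisfies both statements below with probability at least $3/4$.*

1. *$\frac n2I\preceq X^\top X\preceq2nI$.*
2. *$\|X^\top BX\|_*\le C_1mn$ for every symmetric $B$ with $\|B\|_*\le n$ and $\max_i\sum_j|B_{ij}|\le n/m$.*

**Proof** See Appendix A. ■

The second statement is uniform in $B$. This is essential, because the approximating law may depend on $X$.

### 4.2 Main Inequality

**Theorem 10** *Let $1\le s+1\le cn$ and $\xi=n/(s+1)^{3/2}$. Then*
$$c\min\Big\{\xi,\ \frac1{\sqrt{\log n}}\Big\}\le\mathcal E_{\rm KL}(n,s)\le\min\{C\xi\log(e+1/\xi),\ \log n\}.$$
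*The lower bound holds for a positive law whose PMI is bounded in modulus by an absolute constant.*

**Proof** The upper bound is in Proposition 3. For the lower bound, set $m=2(s+1)$ and first suppose that $m\ge(n^2\log n)^{1/3}$. By decreasing $c$, we may assume that $n$ is large and $m/n$ is small. There are three steps:

- Construct a law with $m$ strong negative directions.
- Split the error of an approximation into a small part and a part with small row sums.
- Show that these parts cannot cancel half of the negative directions.

*Step 1.* Fix $\eta=1/(100(C_1+1))$ and $K=3/\eta$. For a random sign matrix $X$, let $W=XX^\top/\sqrt m$. Define $\overline W$ by clipping the off-diagonal entries of $W$ to $[-K,K]$ and setting the diagonal to $-K$. For $i\ne j$,
$$\mathbb E(W_{ij}-\overline W_{ij})^2\le\mathbb E W_{ij}^4/K^2\le3/K^2.$$
The diagonal contributes $n(\sqrt m+K)^2\le n^2/K^2$ to $\|W-\overline W\|_F^2$. By Markov's inequality, we can fix $X$ satisfying Lemma 9 and
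$$\|W-\overline W\|_F\le\sqrt7\,n/K\le\eta n. \tag{4}$$
Let $P_{ij}\propto\exp(-\overline W_{ij})$. Then $e^{-2K}\le n^2P_{ij}\le e^{2K}$, so $|\mathsf{PMI}_P|\le6K$.

*Step 2.* Let $Q\in\mathcal Q_s$ and $E=\log Q-\log P$. Write $E=E_0+E_1$, where $E_1$ contains the entries below $-1$ and $E_0$ the others. We have
$$\mathrm{KL}(P\|Q)=\sum P_{ij}(e^{E_{ij}}-1-E_{ij}).$$
The function $e^z-1-z$ is at least $z^2/3$ for $z\ge-1$, and at least $|z|/3$ for $z\le-1$. Hence
$$\|E_0\|_F^2+\sum|(E_1)_{ij}|\le\delta n^2,\qquad\delta:=3e^{2K}\,\mathrm{KL}(P\|Q). \tag{5}$$
Suppose for a contradiction that
$$\delta\le\frac{\eta^3}{2K^2}\cdot\frac n{m^{3/2}}. \tag{6}$$
Put $\lambda=n/\sqrt m$ and $\rho=\eta\lambda n/m$. By (5) and (6), at most $\eta^2n/(2K^2)$ rows of $E_1$ have absolute sum greater than $\rho$. Let $D$ be the diagonal projection onto the other coordinates, and let
$$N=D(E-\overline W)D.$$
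The matrix $E-\overline W$ differs from $\log Q$ by a multiple of $J$. It therefore has at most $s+1=m/2$ negative eigenvalues, and so does $N$.

Write $N=-W+B+\Delta$, where
$$B=DE_1D,\qquad\Delta=(W-\overline W)+(\overline W-D\overline WD)+DE_0D.$$
Each of the three terms of $\Delta$ has Frobenius norm at most $\eta n$. This follows respectively from (4), from the number of deleted rows, and from $\delta\le\eta^2$. Thus $\|\Delta\|_F\le3\eta n$. The matrix $B$ has nonpositive entries and absolute row sums at most $\rho$. In particular, $\|B\|\le\rho$ and $\operatorname{tr}B\le0$.

*Step 3.* Since $W\succeq0$, the matrix $B+\Delta=N+W$ has at most $m/2$ negative eigenvalues. Write $\mu_j(\cdot)$ for eigenvalues in increasing order. Weyl's inequality gives
$$\mu_{m/2+j}(B)\ge\mu_{m/2+1}(B+\Delta)+\mu_j(-\Delta)\ge\mu_j(-\Delta).$$
The moduli of the negative eigenvalues of $B$ therefore sum to at most $m\rho/2+\|\Delta\|_*$. Since $\operatorname{tr}B\le0$ and $\lambda\ge\sqrt n$,
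$$\|B\|_*\le m\rho+6\eta n^{3/2}\le7\eta\lambda n.$$
The second statement of Lemma 9 applies to $B/(7\eta\lambda)$ and gives
$$\|X^\top BX\|_*\le7\eta C_1\lambda mn.$$
The first statement gives
$$\|X^\top\Delta X\|_*\le\sqrt m\cdot2n\cdot3\eta n=6\eta\lambda mn,\qquad
X^\top WX=\frac{(X^\top X)^2}{\sqrt m}\succeq\frac{\lambda n}4I.$$
Let $\Pi$ project onto the eigenspaces of $X^\top NX$ with nonnegative eigenvalues. Its rank is at least $m/2$, so
$$0\le\operatorname{tr}(\Pi X^\top NX)\le\lambda mn\left(-\tfrac18+7\eta C_1+6\eta\right)<0.$$
Thus (6) is false, and $\mathrm{KL}(P\|Q)\ge c\xi$.

For smaller $s$, apply this result to $s'=\lceil(n^2\log n)^{1/3}\rceil$ and use $\mathcal Q_s\subset\mathcal Q_{s'}$. This gives the bound $c/\sqrt{\log n}$. ■

### 4.3 Discussion

For an accuracy $n^{-1/2}\le\epsilon\le c/\sqrt{\log n}$, Theorem 10 places the least index that suffices for all laws between
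$$c\Big(\frac n\epsilon\Big)^{2/3}\quad\text{and}\quad C\Big(\frac{n\log(1/\epsilon)}\epsilon\Big)^{2/3}.$$
For laws whose PMI is bounded by a sufficiently large fixed constant, Proposition 3 removes the logarithm.

The hard laws in Theorems 8 and 10 have a constant diagonal that dominates all other entries. They satisfy $P_{ij}^2\le P_{ii}P_{jj}$, which is the pairwise condition (44) of Khalife et al. (2021). The lower bounds therefore persist when every pair of words passes that test.

The bounds also constrain hyperbolic models. In the hyperboloid model, $-\cosh d(i,j)$ is a scalar product with one negative coordinate. A PMI equal to a positive combination of $s$ such terms, plus biases, has the form (1). With a single such term, the worst-case total variation error is asymptotically at least $1/2$, whatever the dimension.

## 5. Conclusion

The number of negative eigenvalues of a PMI matrix can greatly exceed the number of negative coordinates needed to model the co-occurrences. In total variation, $s$ coordinates leave a worst-case error of exactly $1/(s+1)$ for large vocabularies. In relative entropy, the error starts to decay polynomially once $s$ exceeds $n^{2/3}$.

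These are worst-case results about representation. The approximating vectors may have large norms and about $n$ ordinary coordinates, and natural language may be easier to approximate than our examples.

Two quantitative points remain open. The regularity lemma gives a very poor rate of convergence in Theorem 8. The logarithmic gap in Theorem 10 also means that, for an accuracy independent of $n$, we prove that $O(n^{2/3})$ negative coordinates suffice but not that this many are necessary.

## Appendix A: Proofs of technical lemmata

**Proof of Lemma 7** We use the counting argument of Alon et al. (1985). After subtracting a small multiple of $J$, the matrix defining $Z$ has no zero entry and has rank at most $k=\lfloor\sqrt n\rfloor+2$. Its entries are $n^2$ quadratic polynomials in $2nk$ variables.

By Warren (1968), $N$ real polynomials of degree at most two in $\ell\le N$ variables have at most $(8eN/\ell)^\ell$ sign patterns without zeros. There are thus $\exp(O(n^{3/2}\log n))$ possible sets $Z$.

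Include the diagonal in $G$, and include each unordered pair independently with probability $\theta$. For fixed $Z$, the off-diagonal part of $|G\cap Z|$ is a sum of $\binom n2$ independent variables in $[0,2]$. By Hoeffding's inequality, it deviates from its mean by more than $n^{1.8}$ with probability at most $2\exp(-n^{1.6})$. The diagonal contributes an error of at most $n$. A union bound finishes the proof. ■

**Proof of Lemma 9** With probability at least $1-2e^{-m}$, all singular values of $X$ lie within $C\sqrt m$ of $\sqrt n$ (Vershynin, 2018, Theorem 4.6.1). This proves the first statement when $m/n$ is small.

For the second, we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a vector $z$ of independent uniform signs and any square matrix $T$,
$$\mathbb P(|z^\top Tz-\operatorname{tr}T|>t)\le2\exp\left(-c\min\Big\{\frac{t^2}{\|T\|_F^2},\frac t{\|T\|}\Big\}\right).$$
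Put $b=\lceil n/m\rceil$ and $\ell=nb\le2m^2/\log n$. On all $n\times n$ matrices, symmetric or not, define the norm
$$\Phi(B)=m|\operatorname{tr}B|+m^{3/2}\|B\|_F+m^2\|B\|.$$
We claim that, with probability tending to one,
$$\|X^\top BX\|_*\le C\,\Phi(B)\quad\text{for all $B$ with at most $\ell$ nonzero entries.} \tag{7}$$

Fix $B$ with $\Phi(B)\le1$ and an $m\times m$ matrix $R$ with $\|R\|\le1$. The quantity $\operatorname{tr}(R^\top X^\top BX)$ is a quadratic form in the entries of $X$, with matrix $T=B\otimes R$. Here $|\operatorname{tr}T|\le1$, $\|T\|_F\le1/m$ and $\|T\|\le1/m^2$. For $t\ge1$, its modulus therefore exceeds $1+t$ with probability at most $2e^{-ctm^2}$.

There are at most $n^{2\ell}\le e^{4m^2}$ supports of size $\ell$. On each support, the unit ball of $\Phi$ has a $1/4$-net of size at most $9^\ell$. The operator norm ball for $R$ has one of size at most $9^{m^2}$. The norm of a bilinear form is at most twice its maximum modulus over two such nets. A union bound with $t$ a large constant proves (7), by duality of the trace and operator norms.

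Now let $B$ be as in the lemma. Then $\|B\|\le b$ and $\|B\|_F^2\le\|B\|\|B\|_*\le nb$. Write $B=B_1+B_2$, where $B_1$ contains the entries of modulus greater than $1$. The matrix $B_1$ has at most $\ell$ nonzero entries. Its absolute row and column sums are at most $b$, and $\sum|B_{ii}|\le\|B\|_*$. Hence
$$\|B_1\|\le b,\qquad\|B_1\|_F^2\le nb,\qquad|\operatorname{tr}B_1|\le n. \tag{8}$$

The matrix of absolute values of $B_2$ has entries in $[0,1]$, with row and column sums at most $b$. These constraints define a polytope with integral vertices, by total unimodularity of bipartite incidence matrices (Schrijver, 1986). So $B_2$ is a convex combination of $\{0,\pm1\}$-matrices with at most $b$ nonzero entries in each row and column. Each of them also has at most $\ell$ nonzero entries and satisfies the bounds (8).

Since $b\le2n/m$, these bounds imply $\Phi\le5mn$. The second statement follows from (7) and the triangle inequality. ■
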